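# A Short Proof of Specialization in Two-Source Data Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data allocation is the division of unlabeled observations of a switching system among models which are still being trained. For two sources switched in an i.i.d. manner, Petridis and Kehagias gave conditions under which two models almost surely specialize, one to each source. The conditions concern the probability that the first model accepts a datum, given its source and the current value of an integer specialization variable. This probability must be positive at every integer, and must tend to one for the favored source and to zero for the other as the variable grows in either direction. We derive both of their convergence theorems from a single variance bound. The proof is self-contained and uses neither a transience criterion nor the Markov property. We also determine exactly how much of the positivity assumption is needed.

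## 1 Introduction

Take a system with two sub-systems, or *sources*,

$$y(t)=F_{z(t)}\big(y(t-1),\ldots,y(t-M),u(t),\ldots,u(t-N)\big),\tag{1}$$

where $u(t)$ is the input and the unobserved variable $z(t)\in\{1,2\}$ selects the active source. An allocation scheme gives each observation $y(t)$ to one of two models, whose index we denote by $\hat z(t)$. Put

$$N_{ij}(t)=\#\{1\le s\le t:\ z(s)=i,\ \hat z(s)=j\},\qquad X(t)=N_{11}(t)-N_{21}(t).\tag{2}$$

The *specialization variable* $X(t)$ is the excess of source 1 data over source 2 data held by model 1. It starts at $X(0)=0$ and changes by at most one at each step.

Petridis and Kehagias [1] state two theorems about schemes in which such an excess reinforces itself. The first says that $X(t)$ tends to $+\infty$ or to $-\infty$. The second, their main result, says that the data of each model then come almost entirely from one source, a different one for each model. They treat $X(t)$ as a Markov chain, use the first theorem to obtain the second, and refer to [2] for the proofs; see also [3]. We have not had access to the proofs in [2, 3], so we compare our argument with this plan and with the shortest way we know of carrying it out by standard tools.

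That way has two stages. First, transience is obtained from the series criterion for birth-and-death chains (see [4, Theorem A]), or by constructing the scale function and applying the martingale convergence theorem. Second, a martingale law of large numbers is applied to the accepted data of each source, and the acceptance probabilities are averaged along the escaping path.

In this paper the two stages are replaced by one. We find the limit of $X(t)/t$ directly, from one recursion and one variance bound. The first theorem is then immediate, and the second follows by subtraction, because $X(t)$ and the source counts determine the number of misallocated data. The only probabilistic limit theorem we quote is the strong law for i.i.d. Bernoulli variables.

The tools are classical. Changing scale to obtain a convenient drift is the method of Lamperti [5]; closely related laws of large numbers for birth-and-death chains are due to Voit [6] and to Menshikov and Wade [7]. Our recursion is the familiar one for mean passage times between neighboring states, used for instance by Solomon [8]. The passage from a variance bound to almost sure convergence along the squares is Rajchman's argument [9, Section 5.1]. The contribution here is the reduction of both theorems to one such computation, which turns out not to need the Markov property.

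## 2 Example: A Scheme That Makes No Errors

Let the sources be selected independently, with positive probabilities $\pi_1$ and $\pi_2$. Suppose that model 1 accepts exactly the source 1 data while $X>0$, accepts exactly the source 2 data while $X<0$, and tosses a fair coin while $X=0$. Define

$$h(n)=n/\pi_1\quad(n\ge0),\qquad h(n)=-n/\pi_2\quad(n\le0).$$

From every state, the expected increment of $h(X(t))$ is exactly one. Thus $h(X(t))$ acts as a clock, whichever way $X(t)$ moves. In the next section we show that a general scheme has such a clock too, with the same slopes at infinity.

## 3 Convergence Analysis

**3.1. Conditions and Theorems.** As in [1], the sequence $z(t)$ is i.i.d. with $\Pr(z(t)=i)=\pi_i$, and $z(t)$ is independent of $X(t-1)$. The scheme is described by functions $f,g:\mathbb Z\to[0,1]$ such that

$$f(n)=\Pr(\hat z(t)=1\mid z(t)=1,\ X(t-1)=n),$$
$$g(n)=\Pr(\hat z(t)=1\mid z(t)=2,\ X(t-1)=n),$$

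whenever the conditioning event has positive probability. The conditions are the following.

**B1** $\;0<\pi_i<1$ for $i=1,2$.

**A1** $\;f(n)>0$ for all $n\in\mathbb Z$; $\;\lim_{n\to-\infty}f(n)=0$ and $\lim_{n\to+\infty}f(n)=1$.

**A2** $\;g(n)>0$ for all $n\in\mathbb Z$; $\;\lim_{n\to-\infty}g(n)=1$ and $\lim_{n\to+\infty}g(n)=0$.

In [1] positivity is written for $n=1,2,\ldots$ only. That range is too small for Theorem 1, since $f(0)=g(0)=0$ gives $X(t)\equiv0$, so we read it as all of $\mathbb Z$. Section 4 drops positivity altogether and so also covers the literal reading.

Write $p(n)=\pi_1f(n)$ and $q(n)=\pi_2g(n)$. Then

$$\begin{aligned}\Pr(X(t)=n+1\mid X(t-1)=n)&=p(n),\\ \Pr(X(t)=n-1\mid X(t-1)=n)&=q(n),\end{aligned}\tag{3}$$

and otherwise $X(t)=n$. We will never condition on earlier values of $X$. Here are the two theorems of [1].

**Theorem 1** *Under B1, A1 and A2, the following hold with probability one:*

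*(i) $X(t)$ takes each integer value only finitely often;*

*(ii) $|X(t)|\to\infty$;*

*(iii) either $X(t)\to+\infty$ or $X(t)\to-\infty$.*

**Theorem 2** *Assume B1, A1 and A2.*

1. *If the event $\{X(t)\to+\infty\}$ has positive probability then, conditionally on it, with probability one*
$$\frac{N_{21}(t)}{N_{11}(t)}\to0\quad\text{and}\quad\frac{N_{12}(t)}{N_{22}(t)}\to0.$$
2. *If the event $\{X(t)\to-\infty\}$ has positive probability then, conditionally on it, with probability one*
$$\frac{N_{11}(t)}{N_{21}(t)}\to0\quad\text{and}\quad\frac{N_{22}(t)}{N_{12}(t)}\to0.$$

We obtain both from the next statement.

**Theorem 3** *Under B1, A1 and A2, with probability one either $X(t)/t\to\pi_1$ or $X(t)/t\to-\pi_2$.*

In words, $X(t)$ escapes as fast as the supply of data from one source allows. This leaves no room for a positive fraction of errors.

**3.2. Proofs.** We begin by constructing the clock.

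**Lemma 1** *Under B1, A1 and A2, there is a function $h:\mathbb Z\to\mathbb R$, with $h(0)=0$ and bounded increments $d(n)=h(n+1)-h(n)$, such that*

$$p(n)\,d(n)-q(n)\,d(n-1)=1\qquad(n\in\mathbb Z),\tag{4}$$

$$\lim_{n\to+\infty}\frac{h(n)}n=\frac1{\pi_1},\qquad\lim_{n\to-\infty}\frac{h(n)}n=-\frac1{\pi_2}.\tag{5}$$

**Proof.** Set $d(0)=0$ and solve eq.(4) outwards:

$$d(n)=\frac1{p(n)}+\frac{q(n)}{p(n)}\,d(n-1)\quad(n\ge1),\qquad d(n-1)=-\frac1{q(n)}+\frac{p(n)}{q(n)}\,d(n)\quad(n\le0).\tag{6}$$

As $n\to+\infty$ we have $p(n)\to\pi_1$ and $q(n)\to0$. Hence $|d(n)|\le2/\pi_1+|d(n-1)|/2$ for large $n$, so $d(n)$ stays bounded, and the first recursion then gives $d(n)\to1/\pi_1$. As $n\to-\infty$ we have $q(n)\to\pi_2$ and $p(n)\to0$, and the second recursion gives $d(n)\to-1/\pi_2$ in the same way. Finally, $h(n)/n$ is the average of the increments between $0$ and $n$, which yields eq.(5). ∎

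**Proof of Theorem 3.** Let

$$Y(t)=h(X(t))-t,\qquad\Delta(t)=Y(t)-Y(t-1).$$

Then $Y(0)=0$ and $|\Delta(t)|\le C$, where $C=1+\sup_n|d(n)|$. By eqs.(3) and (4), $E[\Delta(t)\mid X(t-1)]=0$. Since $Y(t-1)$ is a function of $X(t-1)$, it follows that $E[Y(t-1)\Delta(t)]=0$. Therefore

$$E[Y(t)^2]=E[Y(t-1)^2]+E[\Delta(t)^2],\qquad\text{and so}\qquad E[Y(t)^2]\le C^2t.\tag{7}$$

The series $\sum_{k\ge1}\big(Y(k^2)/k^2\big)^2$ thus has expectation at most $C^2\sum_{k\ge1}k^{-2}<\infty$, so $Y(k^2)/k^2\to0$ almost surely. For $k^2\le t<(k+1)^2$ we have $|Y(t)-Y(k^2)|\le2Ck$. Hence $Y(t)/t\to0$, that is,

$$h(X(t))/t\to1\quad\text{almost surely.}\tag{8}$$

As $h$ is bounded on finite sets, eq.(8) forces $|X(t)|\to\infty$. Since $X(t)$ cannot jump over zero, it tends to $+\infty$ or to $-\infty$. By eqs.(5) and (8), $X(t)/t$ tends to $\pi_1$ in the first case and to $-\pi_2$ in the second. ∎

**Proof of Theorems 1 and 2.** Theorem 1 is immediate from Theorem 3. For Theorem 2, let $S_i(t)=N_{i1}(t)+N_{i2}(t)$ be the number of data produced by source $i$. By the strong law, $S_i(t)/t\to\pi_i$ almost surely. By eq.(2),

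$$N_{12}(t)+N_{21}(t)=S_1(t)-X(t),\qquad N_{11}(t)+N_{22}(t)=S_2(t)+X(t).\tag{9}$$

Almost surely on $\{X(t)\to+\infty\}$ we have $X(t)/t\to\pi_1$. The first identity shows that the nonnegative counts $N_{12}(t)$ and $N_{21}(t)$ are $o(t)$. Hence $N_{11}(t)/t\to\pi_1>0$ and $N_{22}(t)/t\to\pi_2>0$, which proves part 1.

Almost surely on $\{X(t)\to-\infty\}$ we have $X(t)/t\to-\pi_2$. The second identity shows that $N_{11}(t)$ and $N_{22}(t)$ are $o(t)$. Hence $N_{12}(t)/t\to\pi_1>0$ and $N_{21}(t)/t\to\pi_2>0$, which proves part 2. ∎

## 4 The Role of Positivity

The proof is now complete, and this section is a supplement to it. We keep only the limits in A1 and A2, and define

$$T=\{n\in\mathbb Z:\ g(a)=0\text{ for some }a\le n,\text{ and }f(b)=0\text{ for some }b\ge n\}.$$

The limits imply that the zeros of $g$ are bounded below and the zeros of $f$ are bounded above. So $T$ is a finite interval, possibly empty.

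**Theorem 4** *Assume B1 and the four limits in A1 and A2. With probability one, either $X(t)$ enters $T$ and stays there, or $X(t)/t\to\pi_1$, or $X(t)/t\to-\pi_2$. Consequently the conclusions of Theorem 2 hold without any positivity assumption on $f$ and $g$, and those of Theorem 1 hold if and only if $T$ is entered with probability zero.*

**Proof.** If $T$ is empty, every zero of $f$ lies strictly to the left of every zero of $g$. Hence there is an integer $m$ with $f(n)>0$ for $n>m$ and $g(n)>0$ for $n\le m$. Start the recursions (6) from $d(m)=0$. The rest of Section 3.2 is unchanged.

Otherwise $T=\{a,\ldots,b\}$, where $a$ is the least zero of $g$ and $b$ is the greatest zero of $f$. By eq.(3), $X(t)$ almost surely never leaves $T$ after entering it. Set $d(n)=0$ for $a-1\le n\le b$, and use the first recursion in (6) for $n>b$ and the second for $n<a$. As in Lemma 1, the resulting $h$ has bounded increments and satisfies eq.(5). It satisfies eq.(4) outside $T$ and is constant on $T$.

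Let $\tau\in\{0,1,\ldots,\infty\}$ be the time of entry into $T$, and now put $Y(t)=h(X(t))-\min(t,\tau)$. If $X(t-1)\in T$, then $\Delta(t)=0$. If $X(t-1)\notin T$, then $\tau\ge t$, and $Y(t-1)$ and $\Delta(t)$ are given by the same formulas as before. So again $E[Y(t-1)\Delta(t)]=0$, eq.(7) holds, and $Y(t)/t\to0$ almost surely. On $\{\tau=\infty\}$ this is eq.(8), and the two limits of $X(t)/t$ follow as before.

A path which stays in the finite set $T$ violates all three conclusions of Theorem 1. It belongs to neither of the events considered in Theorem 2, so the argument from eq.(9) still applies. ∎

## 5 Conclusions and Future Research

We have derived the two convergence theorems of [1] from the single bound (7). The proof also shows that, with the appropriate matching of models to sources, the fraction of misallocated data tends to zero. It needs only the one-step probabilities (3), so the scheme may depend on its whole history, provided that its acceptance probabilities given the current source and the current value of $X$ are $f$ and $g$.

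Our results concern two sources. For more sources, [1] applies the two-source theorems repeatedly, assuming that their conditions hold at each stage, and the present proof serves at any stage where they do. Verifying these conditions for a specific training algorithm is a separate problem, which we have not addressed.
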